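# The Exact Price of Double Validity for Continuous-Valued Treatment Effects with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity bounds for a continuous treatment can be estimated by combining a kernel with a fitted conditional quantile. These *doubly valid* bounds remain valid when the quantile is wrong, but they are then no longer sharp. We determine how much any other method can gain over them. Consider a test of a convex hypothesis about the dose-response curve that uses $n$ i.i.d. observations and is valid, under the continuous marginal sensitivity model, for every outcome distribution. We convert it into a doubly valid kernel analysis that reaches the same conclusion with $O(n+n^2B)$ observations, where $B$ is the Kullback–Leibler error of a pilot outcome model. No smoothness is assumed, and the constant does not depend on the dimension of the covariates or of the treatment. The result extends to confidence bounds and to estimated propensity scores. A matching lower bound shows that the order $n^2B$ is necessary for every $B\gtrsim 1/n$.

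## 1 INTRODUCTION

Many observational studies concern an amount of exposure, such as a level of air pollution or the concentration of a drug. Their target is the *Average Potential Outcome* (APO) as a function of the dose. When some confounders are unobserved, a sensitivity analysis reports which curves remain plausible at a given strength of confounding.

Jesson et al. (2022) and Bonvini et al. (2022) carried the model of Tan (2006) over to continuous treatments, giving the *Continuous Marginal Sensitivity Model* (CMSM). Its sharp bounds appear in Frauen et al. (2023) and Baitairian et al. (2024). The latter also propose a kernel estimator that is *doubly valid* in the sense of Dorn et al. (2024): an incorrect conditional quantile only makes it conservative. Dalal and Tchetgen Tchetgen (2025) obtain estimators with second-order bias under dose-dependent models. Ji et al. (2023) develop dual bounds with the same kind of validity for a wide class of partially identified effects.

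These estimators approach the sharp bounds when the nuisance functions are learned accurately. With many covariates, accurate learning may be out of reach. Suppose that a doubly valid analysis is then inconclusive. Could an entirely different valid method have reached a conclusion, and with how much less data?

We answer this question up to constants. Let $B$ be the Kullback–Leibler error of the analyst's outcome model. Whatever convex hypothesis a valid method rejects with $n$ observations, the kernel estimator of Baitairian et al. rejects with

$$O\bigl(n(1+nB)\bigr)$$

observations, provided its kernel may change sign and its nuisances are trained as described below. The factor $1+nB$ cannot be improved. To our knowledge, neither the upper nor the lower bound was previously known.

Several ideas in the proofs come from other fields. The case $B=0$ follows the convexity approach of Donoho (1994) and Goldenshluger et al. (2015). Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms into learners, the latter at a cubic cost in sample size. Improving a model until tests cannot distinguish it from the truth underlies Vadhan and Zheng (2012), Dwork et al. (2021) and Hu and Vadhan (2025). Related likelihood updates for sequence models appear in Alvarez-Melis et al. (2022) and Cao and Vempala (2025). Our lower bound combines a square-root phenomenon, familiar from Kong and Valiant (2018) and Lee and Barber (2021), with the correlations of Popescu and Rohrlich (1994).

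Section 2 introduces the setting, Section 3 states the results, and Section 4 discusses their consequences. All proofs are in Appendix A.

## 2 PROBLEM SETTING AND NOTATIONS

### 2.1 Notations and Assumptions

We observe i.i.d. copies of $Z=(\mathbf X,T,Y)\sim P$, with Euclidean covariates $\mathbf X$, treatment $T\in\mathcal T=[0,1]^d$ and outcome $Y\in[0,1]$. The law of $V=(\mathbf X,T)$ is called the *design*. The Generalized Propensity Score (GPS) is the density $f(t|\mathbf x)$. The analyst uses a working GPS $\bar f$, with error

$$\zeta^2=\sup_t\mathbb E\Bigl[\bigl(f(t|\mathbf X)/\bar f(t|\mathbf X)-1\bigr)^2\Bigr].$$

A *curve* is a Borel function $\mathcal T\to[0,1]$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal T)$, and $K_+,K_-$ for the positive and negative parts of $K$. The first assumption below holds throughout.

**Assumption 2.1 (Treatment).** Both $f$ and $\bar f$ take values in $[m_f,M_f]\subset(0,\infty)$.

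Fix a probability measure $\nu$ on $[0,1]$ with variance $\sigma_\nu^2>0$, and a constant $m_Y\in(0,1)$. An *outcome model* is a conditional density $p(y|v)\ge m_Y$ with respect to $\nu$. Both continuous and discrete outcomes are allowed.

**Assumption 2.2 (Outcome).** The conditional law of $Y$ given $V$ is an outcome model $p^\star$.

We set
$$\mathrm{KL}(p)=\mathbb E_P\log\frac{p^\star(Y|V)}{p(Y|V)},$$
and denote by $P_p$ the law with the design of $P$ and outcome model $p$. The analyst starts from a *pilot* outcome model $p_0$. Both $p_0$ and $\bar f$ are treated as fixed, for instance because they were fitted on separate data.

### 2.2 Continuous Marginal Sensitivity Model

**Definition 2.3.** Fix $\Gamma\ge1$. A *causal model* consists of an unobserved confounder $\mathbf U$ and jointly measurable potential outcomes $Y(t)\in[0,1]$. It satisfies consistency and $(\mathbf X,\mathbf U)$-ignorability, in the sense that the law of $Y$ given $(\mathbf X,\mathbf U,T=t)$ is that of $Y(t)$ given $(\mathbf X,\mathbf U)$. It also satisfies

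$$\Gamma^{-1}\le \frac{f(t|\mathbf x,\mathbf u)}{f(t|\mathbf x)}\le\Gamma\qquad\text{for all }t,\mathbf x,\mathbf u .$$

Its APO is the curve $\theta(t)=\mathbb E[Y(t)]$.

Let $\gamma=\Gamma/(1+\Gamma)$. Let $w$ be the probability density equal to $\Gamma^{-1}$ on $[0,\gamma)$ and to $\Gamma$ on $[\gamma,1)$. For any conditional outcome law $p$, with quantile function $Q_{\mathbf x,t}$, define

$$\theta_p^+(t,\mathbf x)=\int_0^1w(a)Q_{\mathbf x,t}(a)\,da,\qquad \theta_p^-(t,\mathbf x)=\int_0^1w(a)Q_{\mathbf x,t}(1-a)\,da,$$

and $\theta_p^\pm(t)=\mathbb E[\theta_p^\pm(t,\mathbf X)]$. Finally, for $q,y\in[0,1]$, put

$$\ell^\pm(q,y)=q+(y-q)\Gamma^{\pm\operatorname{sign}(y-q)}.$$

Then $1-\Gamma\le\ell^-(q,y)\le y\le\ell^+(q,y)\le\Gamma$.

**Proposition 2.4.**

1. We have $\theta_p^+(t,\mathbf x)=\min_q\mathbb E_p[\ell^+(q,Y)|\mathbf x,t]$, attained at $Q_{\mathbf x,t}(\gamma)$. Likewise, $\theta_p^-(t,\mathbf x)=\max_q\mathbb E_p[\ell^-(q,Y)|\mathbf x,t]$, attained at $Q_{\mathbf x,t}(1-\gamma)$.
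2. Every causal model with conditional outcome law $p$ satisfies $\theta_p^-\le\theta\le\theta_p^+$ almost everywhere.
3. Every curve $\vartheta$ with $\theta_p^-\le\vartheta\le\theta_p^+$ is the APO of a causal model with the given design and conditional outcome law $p$.

Parts 1 and 2 restate the known bounds (Baitairian et al., 2024, Theorem 3.1 and Proposition 3.5). Part 3 attains them with one confounder common to all doses. See Appendix A.1 for a proof.

### 2.3 Valid Tests and Doubly Valid Analyses

A *hypothesis* is a nonempty convex set $\mathcal F_0$ of curves. A test $\psi(Z_1,\dots,Z_n)\in[0,1]$ is *valid at level $\alpha$ for a design* if $\mathbb E\psi\le\alpha$ in every causal model with that design and with $\theta\in\mathcal F_0$. The test is otherwise arbitrary, and it may use exact knowledge of the design.

Fix $\delta\in(0,1/10]$, and set $\beta=\delta/8$ and $\Lambda=1+\Gamma\sqrt{M_f}/m_f$.

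**Definition 2.5.** A *doubly valid analysis* uses a training sample to choose a kernel $K\in L^2(\mathcal T)$ and two functions $q,\Theta$ of $(t,\mathbf x)$ with values in $[0,1]$. On $m$ new observations, it computes the average $\bar s$ of

$$s(Z)=\int K(t)\Theta(t,\mathbf X)\,dt+\frac{K(T)}{\bar f(T|\mathbf X)}\Bigl[\ell^{\operatorname{sign}K(T)}\bigl(q(T,\mathbf X),Y\bigr)-\Theta(T,\mathbf X)\Bigr].$$

It reports the set of curves

$$\mathcal C=\Bigl\{\vartheta:\int K\vartheta\le\bar s+2\varepsilon\|K\|\Bigr\},\qquad \varepsilon=\frac{\Lambda}{\sqrt{\beta m}},$$

and *rejects* $\mathcal F_0$ when $\mathcal C\cap\mathcal F_0=\emptyset$.

For a smoothing kernel $K=K_h(\cdot-\tau)\ge0$, the average $\bar s$ is the doubly robust upper bound of Baitairian et al. For $d=1$, its margin has the usual order $(mh)^{-1/2}$. The kernel $-K_h(\cdot-\tau)$ gives their lower bound.

## 3 THE PRICE OF DOUBLE VALIDITY

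### 3.1 Matching an Arbitrary Valid Method

In this subsection, $c,C>0$ depend only on $(\delta,\Gamma,m_f,M_f,m_Y,\sigma_\nu)$.

**Theorem 3.1.** Fix a hypothesis $\mathcal F_0$, a test $\psi$ on $n$ observations, a level $\alpha$, a pilot $p_0$ and $B\ge0$. There is a doubly valid analysis that uses at most
$$C(n+n^2B)$$
observations in total and has the following properties.

1. **Power.** Let $P$ satisfy Assumption 2.2 with $\mathrm{KL}(p_0)\le B$. If $\psi$ is valid at level $\alpha$ for the design of $P$ and $\mathbb E_P\psi\ge\alpha+\delta$, then the analysis rejects $\mathcal F_0$ with probability at least $1-\delta$.
2. **Coverage with a known GPS.** If $\bar f=f$, then $\mathbb P(\theta\in\mathcal C)\ge1-\delta$ in every causal model.
3. **Coverage with an estimated GPS.** The same coverage holds in every causal model satisfying Assumption 2.2, $\mathrm{KL}(p_0)\le B$ and $\zeta\sqrt B\le c/\sqrt n$.

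See Appendix A.4 for a proof. The analysis is constructed from $\psi$ without knowledge of $P$, so one analysis works at all these laws. The condition in part 3 is the usual product-rate condition.

The theorem also applies to confidence bounds, with no additive loss in tightness.

**Corollary 3.2.** Let $\mathcal F$ be a convex class of curves, $\tau\in\mathcal T$, and $\mathcal A$ a statistic of $n$ observations. There is a doubly valid analysis using at most $C(n+n^2B)$ observations, with the coverage of Theorem 3.1, whose upper bound
$$\hat\theta^+(\tau)=\sup\{\vartheta(\tau):\vartheta\in\mathcal F\cap\mathcal C\}$$
has the following property. Let $P$ satisfy Assumption 2.2 with $\mathrm{KL}(p_0)\le B$. Suppose that $\mathbb P(\theta(\tau)\le\mathcal A)\ge1-\alpha$ in every causal model with the design of $P$ and $\theta\in\mathcal F$. Then, under $P$,

$$\mathbb P\bigl(\hat\theta^+(\tau)\le\mathcal A(Z_1,\dots,Z_n)\bigr)\ge1-\alpha-2\delta .$$

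See Appendix A.5 for a proof.

### 3.2 Training the Outcome Model

The next lemma transfers a guarantee proved under a correct outcome model to a model learned from the data.

**Lemma 3.3.** For each outcome model $p$, let $D_p\in[0,1]$ be a statistic of $k$ observations, jointly measurable in these observations and any data used to construct $p$. Let $R\ge1$ be an integer and $\lambda\in(0,1]$. From $(R-1)(k-1)$ observations, one can construct a random outcome model $\hat p$ such that, whenever Assumption 2.2 holds,

$$\mathbb E\Bigl[\mathbb E_PD_{\hat p}-\mathbb E_{P_{\hat p}}D_{\hat p}\Bigr]\le\frac\lambda8+\frac{k\,\mathrm{KL}(p_0)}{\lambda R},
\qquad
\mathbb E\,\mathrm{KL}(\hat p)\le\mathrm{KL}(p_0)+\frac{2\lambda(R-1)}k .$$

The inner expectations are over $k$ new observations.

See Appendix A.2 for the construction. We apply the lemma to the event that the competing test rejects while the doubly valid analysis based on $p$ does not. This event involves $O(n)$ observations, and we show that it is rare if $p$ is correct. If it is frequent, a batch of $O(n)$ observations improves the expected log-likelihood of $p$ by order $1/n$. The total improvement cannot exceed $B$, so $O(nB)$ batches suffice.

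### 3.3 A Matching Lower Bound

Take $d=1$, $f=\bar f=1$, and let $\nu$ be uniform. Let $\mathcal F_0$ consist of the 1-Lipschitz curves with $\vartheta(1/2)\ge r$, where $r=3/4-1/(4\Gamma)$.

**Theorem 3.4.** Let $\Gamma>1$. There are constants $m_Y,c,C>0$ and a pilot $p_0$, depending only on $(\Gamma,\delta)$, with the following property. For all $n\ge C$ and $B\ge C/n$, there are a finite covariate space and a family $\mathcal P$ of laws satisfying Assumption 2.2 and $\mathrm{KL}(p_0)\le B$ such that:

1. Some test on $n$ observations is valid at level $\delta$ for every covariate law, and has power at least $1-\delta$ throughout $\mathcal P$.
2. Every doubly valid analysis with at most $cn^2B$ training observations has power at most $2\delta$ at some $P\in\mathcal P$, whatever its evaluation size $m$.

See Appendix A.6 for a proof. In this family, the outcome is nearly determined by the covariates at doses close to $1/2$, so the sharp interval is narrow there. A test can verify this from a few pairs of observations in the same stratum. A doubly valid analysis must instead predict the outcome for a constant fraction of the population.

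## 4 CONSEQUENCES FOR SENSITIVITY ANALYSES

**Accuracy of the pilot.** If $B=O(1/n)$, doubly valid analyses match every valid method up to a constant factor in sample size. If a pilot fitted on $N$ observations has error $N^{-a}$, with $0\le a\le1$, then $O(N)$ observations match any valid method using $N^{(1+a)/2}$. The trivial pilot $p_0=1$ has $B\le\log\|p^\star\|_\infty$. For bounded densities, $O(n^2)$ observations therefore suffice without any outcome modeling.

**Critical values and drug interactions.** Baitairian et al. summarize their air pollution study by the smallest $\Gamma$ compatible with a flat curve. Constant curves form a convex set, so Theorem 3.1 applies to every valid test that this critical value exceeds a given $\Gamma$. They also raise the question of multivariate treatments and drug synergy. Additive surfaces and submodular surfaces form convex sets, so tests of no interaction and of no synergy on the additive scale are covered too.

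**Lower bounds for all methods.** Suppose that doubly valid analyses need $N$ observations to reach power $1-\delta$ over a family of laws satisfying Assumption 2.2 with $\mathrm{KL}(p_0)\le B$. Then every valid test with power $\alpha+\delta$ over that family needs at least a constant times $\min(N,\sqrt{N/B})$ observations.

## 5 CONCLUSION AND PERSPECTIVES

Under the CMSM, restricting attention to doubly valid kernel analyses multiplies the required sample size by a factor of order at most $1+nB$, and this order is attained.

The comparison concerns methods that are valid for every outcome distribution. Methods whose validity relies on an outcome model are outside its scope. The power guarantee uses a lower bound on the outcome density. The construction has large constants and involves high-dimensional integrals, and we report no numerical experiments. A practical version of Lemma 3.3 would be useful. Since that lemma uses nothing specific to the CMSM, it may also apply to other dual bounds.

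## A DETAILS AND PROOFS

### A.1 Proof of Proposition 2.4

*Part 1.* Since $\int w=1$ and $\Gamma^{-1}\le w\le\Gamma$,
$$\theta_p^+(t,\mathbf x)=q+\int_0^1 w(a)\bigl(Q_{\mathbf x,t}(a)-q\bigr)da\le\mathbb E_p[\ell^+(q,Y)|\mathbf x,t],$$
with equality at $q=Q_{\mathbf x,t}(\gamma)$. The lower bound is symmetric. In particular, $\theta_p^+$ is concave in $p$, $\theta_p^-$ is convex in $p$, and the conditional mean lies between them.

*Part 2.* Put $\varrho=f(t|\mathbf x,\mathbf U)/f(t|\mathbf x)$. By Bayes' formula and $\varrho\Gamma\ge1\ge\varrho/\Gamma$,
$$\mathbb E[\ell^+(q,Y)|\mathbf x,t]=q+\mathbb E\bigl[\varrho\,(Y(t)-q)\Gamma^{\operatorname{sign}(Y(t)-q)}\big|\mathbf x\bigr]\ge\mathbb E[Y(t)|\mathbf x].$$
Minimize over $q$ and average over $\mathbf X$. The lower bound is again symmetric.

*Part 3.* Let $F(t|\mathbf x)$ be the conditional distribution function of the first coordinate of $T$, evaluated at $t_1$. Take $U$ uniform on $[0,1)$ and independent of $\mathbf X$, and set
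$$f(t|\mathbf x,u)=f(t|\mathbf x)\,w\bigl(u-F(t|\mathbf x)\bmod1\bigr).$$
This integrates to one in $t$, because $F(T|\mathbf x)$ is uniform under $f(\cdot|\mathbf x)$. It averages to $f(t|\mathbf x)$ over $u$ and satisfies the CMSM.

Let $W(a)=\int_0^aw$ and $S_t=U-F(t|\mathbf X)\bmod1$. Define
$$Y^+(t)=Q_{\mathbf X,t}(1-W(S_t)),\qquad Y^-(t)=Q_{\mathbf X,t}(W(S_t)).$$
Given $(\mathbf X,T=t)$, the variable $S_t$ has density $w$. Hence $W(S_t)$ is uniform, and both $Y^\pm(t)$ have conditional law $p$.

Given $\mathbf X$ alone, $S_t$ is uniform. Since $W(\gamma)=1-\gamma$, the variable $1-W(S_t)$ then has density $w$. Thus $\mathbb E Y^\pm(t)=\theta_p^\pm(t)$. Finally, use an independent uniform variable to choose $Y(t)$ between $Y^+(t)$ and $Y^-(t)$, with probabilities giving mean $\vartheta(t)$. ∎

### A.2 Proof of Lemma 3.3

*One update.* Given $p$, define for $0\le i\le k$
$$H_i(v_1,\dots,v_k;y_1,\dots,y_i)=\int e^{\lambda D_p((v_1,y_1),\dots,(v_k,y_k))}\prod_{l>i}p(y_l|v_l)\,\nu(dy_l).$$
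Draw $i$ uniformly from $\{1,\dots,k\}$ and fill the other $k-1$ positions with new observations. Placing the argument $(v,y)$ in position $i$, set
$$\tilde p(y|v)=p(y|v)\,H_i/H_{i-1}.$$
This is a conditional density, since $H_{i-1}=\int H_i\,p(y_i|v_i)\nu(dy_i)$.

Write $g(p)=\mathbb E_PD_p-\mathbb E_{P_p}D_p$. When the argument is an independent draw from $P$, the $k$ positions are i.i.d. from $P$ for every $i$. Therefore

$$\mathbb E[\mathrm{KL}(p)-\mathrm{KL}(\tilde p)]
=\frac1k\sum_{i=1}^k\mathbb E_P\log\frac{H_i}{H_{i-1}}
=\frac{\lambda\mathbb E_PD_p-\mathbb E_P\log H_0}{k}
\ge\frac{\lambda g(p)-\lambda^2/8}{k}. \tag{1}$$

The last step uses Hoeffding's lemma,
$$\log H_0\le\lambda\mathbb E_{P_p}[D_p|v_1,\dots,v_k]+\lambda^2/8,$$
and the fact that $P$ and $P_p$ have the same design.

*Restoring the lower bound.* Set $p'=\max(m_Y,\kappa\tilde p)$, where $\kappa=\kappa(v)\in(0,1]$ makes $p'$ integrate to one. Such a $\kappa$ exists by continuity. The function $\log(p'/(\kappa\tilde p))$ is nonnegative, and it is positive only where $p'=m_Y\le p^\star$. Its integral against $p^\star$ is thus at least its integral against $p'$. Adding $\log\kappa$ to both gives
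$$\int p^\star\log\frac{p'}{\tilde p}\,d\nu\ge\int p'\log\frac{p'}{\tilde p}\,d\nu\ge0 .$$
So $p'$ is an outcome model, and (1) holds with $p'$ in place of $\tilde p$.

*Iteration.* We may assume $\mathrm{KL}(p_0)<\infty$. Repeat the update with new observations to obtain $p_1,p_2,\dots$, and draw $\hat p$ uniformly from $p_0,\dots,p_{R-1}$. Summing (1) over $R$ updates and using $\mathrm{KL}(p_R)\ge0$ proves the first inequality. The last update is needed only for this argument and is not carried out.

Since $g\ge-1$ and $\lambda\le1$, each update increases the expected divergence by at most $2\lambda/k$. This proves the second inequality. ∎

### A.3 Three Auxiliary Lemmas

**Lemma A.1.** Condition on the training sample of a doubly valid analysis, and let
$$\Theta^\star(t,\mathbf x)=\mathbb E_P\bigl[\ell^{\operatorname{sign}K(t)}(q(t,\mathbf x),Y)\big|\mathbf x,t\bigr].$$
Then $\mathbb P(|\bar s-\mathbb Es|>\varepsilon\|K\|)\le\beta$, and

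$$\mathbb Es=\int K(t)\,\mathbb E\Theta^\star(t,\mathbf X)\,dt+\int K(t)\,\mathbb E\Bigl[\Bigl(\frac f{\bar f}-1\Bigr)(\Theta^\star-\Theta)(t,\mathbf X)\Bigr]dt. \tag{2}$$

In every causal model, the first integral is at least $\int K\theta$.

*Proof.* We have $|\ell^\pm-\Theta|\le\Gamma$, so $(\mathbb Es^2)^{1/2}\le\Lambda\|K\|$. Chebyshev's inequality gives the first claim. Conditioning on $V$ gives (2). The last claim follows from parts 1 and 2 of Proposition 2.4, applied according to the sign of $K(t)$. ∎

Let $\mathcal B_p$ be the set of curves between $\theta_p^-$ and $\theta_p^+$. Let $d_p$ be the $L^2$ distance between $\mathcal B_p$ and $\mathcal F_0$. Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $\rho=m_Y\sigma_\nu^2/\Gamma$.

**Lemma A.2.** Let $p$ be an outcome model and $d'>d_p$. There is a causal model with the design of $P$ and APO in $\mathcal F_0$ whose observed law $P'$ satisfies
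$$\mathsf H^2(P_p,P')\le2M_f(d'/\rho)^2 .$$

*Proof.* Choose $\vartheta\in\mathcal F_0$ such that
$$e(t)=\operatorname{dist}\bigl(\vartheta(t),[\theta_p^-(t),\theta_p^+(t)]\bigr)$$
has norm at most $d'$. We modify $p$ dose by dose, leaving it unchanged where $e(t)=0$.

If $e(t)>\rho$, replace the conditional law by the Bernoulli law with mean $\vartheta(t)$. The new interval contains $\vartheta(t)$. The conditional squared Hellinger distance is at most $2\le2e(t)^2/\rho^2$.

Suppose next that $\theta_p^+(t)<\vartheta(t)\le\theta_p^+(t)+\rho$. Let $\bar y=\int y\,d\nu$ and $p^\uparrow=p+m_Y(y-\bar y)$. This is a density that is stochastically larger than $p$, with mean larger by $m_Y\sigma_\nu^2$. Since $w\ge\Gamma^{-1}$, we get $\theta_{p^\uparrow}^+(t)\ge\theta_p^+(t)+\rho$. Put
$$p'=(1-a)p+ap^\uparrow,\qquad a=\frac{e(t)}{\theta_{p^\uparrow}^+(t)-\theta_p^+(t)}\le\frac{e(t)}\rho .$$
Concavity of the upper bound and convexity of the lower bound give, at $t$,
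$$\theta_{p'}^+\ge(1-a)\theta_p^++a\theta_{p^\uparrow}^+=\vartheta\ge(1-a)\theta_p^-+a\theta_{p^\uparrow}^-\ge\theta_{p'}^- .$$
The conditional squared Hellinger distance is at most $\int(p'-p)^2/p\,d\nu\le a^2$. The case $\theta_p^-(t)-\rho\le\vartheta(t)<\theta_p^-(t)$ is symmetric.

Integrating over the design gives the stated distance. Part 3 of Proposition 2.4 supplies the causal model. ∎

We now define the *plug-in analysis* of an outcome model $p$, which uses $2m$ observations. From the first $m$, compute $\hat\theta_p^\pm(t)=m^{-1}\sum_i\theta_p^\pm(t,\mathbf X_i)$. Put
$$I(K)=\inf_{\vartheta\in\mathcal F_0}\int K\vartheta,\qquad \hat S(K)=I(K)-\int\bigl(K_+\hat\theta_p^+-K_-\hat\theta_p^-\bigr).$$
The functional $\hat S$ is Lipschitz. In a fixed dense sequence of the unit ball of $L^2$, take the first $K$ that maximizes $\hat S$ over the ball to within $\varepsilon$. Where $K\ge0$, let $q=Q_{\mathbf x,t}(\gamma)$ and $\Theta=\theta_p^+$. Elsewhere, let $q=Q_{\mathbf x,t}(1-\gamma)$ and $\Theta=\theta_p^-$.

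Evaluate $\bar s$ on the other $m$ observations, and set
$$\phi_p=\mathbf 1\{\bar s+2\varepsilon\|K\|<I(K)\}.$$
The analysis rejects $\mathcal F_0$ whenever $\phi_p=1$.

**Lemma A.3.** If $d_p>6\varepsilon$, then $\mathbb E_{P_p}\phi_p\ge1-2\beta$.

*Proof.* Define $S$ like $\hat S$, with $\theta_p^\pm$ in place of $\hat\theta_p^\pm$. Then
$$S(K)=\inf_{z\in\mathcal F_0-\mathcal B_p}\int Kz .$$
The closure of the convex set $\mathcal F_0-\mathcal B_p$ has an element $z_0$ of minimal norm $d_p$. The projection inequality gives $S(z_0/d_p)\ge d_p$.

On the unit ball, $|\hat S-S|\le\xi$, where
$$\xi^2=\|\hat\theta_p^+-\theta_p^+\|^2+\|\hat\theta_p^--\theta_p^-\|^2,\qquad \mathbb E\xi^2\le\frac1{2m}.$$
With probability at least $1-\beta$, we therefore have $\xi\le\varepsilon$. The selected kernel then satisfies $S(K)\ge d_p-3\varepsilon>3\varepsilon$.

Under $P_p$ we have $\Theta^\star=\Theta$, so (2) gives $\mathbb Es=I(K)-S(K)$ for any $\bar f$. By Lemma A.1, outside a further event of probability at most $\beta$,
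$$\bar s+2\varepsilon\|K\|\le I(K)-S(K)+3\varepsilon<I(K).\qquad∎$$

### A.4 Proof of Theorem 3.1

*Construction.* Let $\psi'$ be the indicator that the average of $\lceil1/(\beta\delta^2)\rceil$ independent copies of $\psi$ is at least $\alpha+\delta/2$. It uses $n'=n\lceil1/(\beta\delta^2)\rceil$ observations. Set

$$m=\Bigl\lceil\frac{98M_f\Lambda^2n'}{\beta^3\rho^2}\Bigr\rceil,\qquad k=n'+2m,\qquad\lambda=8\beta,\qquad R=1+\Bigl\lfloor\frac{kB}{\lambda\beta}\Bigr\rfloor .$$

Apply Lemma 3.3 to $D_p=\psi'(1-\phi_p)$, where the two factors use disjoint observations. Then run the plug-in analysis of $\hat p$ on $2m$ new observations. The total sample size is at most
$$\frac{k^2B}{\lambda\beta}+2m\le C(n+n^2B).$$

*Power.* By Chebyshev's inequality, $\psi'$ is valid at level $\beta$ for the design of $P$, and $\mathbb E_P\psi'\ge1-\beta$. We claim that

$$\mathbb E_{P_p}D_p\le2\beta\qquad\text{for every outcome model }p. \tag{3}$$

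If $d_p>6\varepsilon$, this follows from Lemma A.3. Otherwise, apply Lemma A.2 with $d'=7\varepsilon$. The total variation distance between the $n'$-fold products of $P_p$ and $P'$ is at most
$$\sqrt{n'\,\mathsf H^2(P_p,P')}\le\sqrt{98M_fn'}\,\varepsilon/\rho\le\beta .$$
Hence $\mathbb E_{P_p}\psi'\le\mathbb E_{P'}\psi'+\beta\le2\beta$, which proves (3).

On the other hand, $\mathbb E_PD_p\ge1-\beta-\mathbb E_P\phi_p$. With our choices, the first bound of Lemma 3.3 is at most $2\beta$. Combining it with (3) gives
$$1-\beta-\mathbb E[\mathbb E_P\phi_{\hat p}]\le4\beta .$$
The rejection probability is thus at least $1-5\beta\ge1-\delta$.

*Coverage.* If $\bar f=f$, the second integral in (2) vanishes. Lemma A.1 then gives coverage at least $1-\beta$.

For part 3, note that $\Theta$ and $\Theta^\star$ are expectations of the same function under $\hat p$ and $p^\star$. This function has range of length at most $\Gamma$. Pinsker's inequality gives
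$$\int\mathbb E\bigl[(\Theta^\star-\Theta)^2(t,\mathbf X)\bigr]dt\le\frac{\Gamma^2\,\mathrm{KL}(\hat p)}{2m_f}.$$
By Cauchy–Schwarz, the second integral in (2) has absolute value at most
$$\|K\|\,\zeta\,\Gamma\sqrt{\mathrm{KL}(\hat p)/(2m_f)}.$$
Lemma 3.3 gives $\mathbb E\,\mathrm{KL}(\hat p)\le3B/\beta$. By Markov's inequality, the last display exceeds $\varepsilon\|K\|$ with probability at most
$$\frac{3\Gamma^2\zeta^2B}{2m_f\beta\varepsilon^2}\le Cn\zeta^2B .$$
This is at most $\beta$ for small enough $c$. Lemma A.1 now gives coverage at least $1-2\beta$. ∎

### A.5 Proof of Corollary 3.2

Compute $r=\mathcal A(Z_1,\dots,Z_n)$. On new observations, apply Theorem 3.1 to
$$\mathcal F_r=\{\vartheta\in\mathcal F:\vartheta(\tau)>r\},\qquad\psi_r=\mathbf 1\{\mathcal A\le r\}.$$
If $\mathcal F_r$ is empty, take $K=0$; both coverage and $\hat\theta^+(\tau)\le r$ are then immediate. Otherwise, $\mathcal F_r$ is a hypothesis and $\psi_r$ is valid for it at level $\alpha$. The coverage statements hold conditionally on $r$.

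Let $F_{\mathcal A}$ be the distribution function of $\mathcal A$ under $P$. The power of $\psi_r$ is $F_{\mathcal A}(r)$, and $\mathbb P(F_{\mathcal A}(\mathcal A)<\alpha+\delta)\le\alpha+\delta$. Outside this event, $\mathcal F_r$ is rejected with conditional probability at least $1-\delta$. Rejection implies $\hat\theta^+(\tau)\le r$. ∎

### A.6 Proof of Theorem 3.4

#### A.6.1 The Family of Laws

Put $\Delta=(1-\Gamma^{-1})/2$, so that $r=1/2+\Delta/2$, and put $\pi_0=\Delta/(8\Gamma)$. Choose $A\ge1$ with $(7/8)^{\lfloor A\pi_0/4\rfloor}\le\delta/2$. Set

$$\omega=\min\Bigl\{\frac{\delta}{4A^2},\frac{\Delta}{64(1+\Gamma)}\Bigr\},\quad h=\min\Bigl\{\frac B2,\frac\Delta4\Bigr\},\quad b=\Bigl\lfloor\frac B{2h}\Bigr\rfloor,\quad L=\Bigl\lfloor\Bigl(\frac{nh}A\Bigr)^2\Bigr\rfloor .$$

Taking $C$ large makes $nh$ and $L$ as large as needed. We then have

$$\frac B4\le hb\le\frac B2,\qquad L\ge\frac{(nh)^2}{2A^2},\qquad\frac{Lb}h\ge\frac{n^2B}{8A^2}. \tag{4}$$

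Let $\mathcal J$ be the dose interval of length $h$ centered at $1/2$. Covariate values are pairs $\mathbf x=(u,i)\in\{1,\dots,L\}\times\{1,\dots,b\}$, where $u$ is called the *stratum*.

Each $y\in[0,1]$ carries a *label* $(\sigma(y),a(y))$. Here $\sigma(y)=\mathbf 1\{y\ge1/2\}$, and $a(y)\in\{0,1\}^b$ lists the first $b$ binary digits of the fractional part of $|y-\sigma(y)|/\omega$. Labels divide $E=[0,\omega)\cup(1-\omega,1]$ into $2^{b+1}$ intervals of equal length. Take $m_Y=\omega$ and
$$p_0=(1-\omega)\,\mathrm{Unif}(E)+\omega\,\mathrm{Unif}[0,1].$$

Assign random labels $(\sigma_{\mathbf x},a_{\mathbf x})$ to the covariate values as follows. The bits $\sigma_{\mathbf x}$ are independent and fair, and $a_{u,i}(i)=0$. Independently for each $u$ and each $i<j$, choose the pair $(a_{u,i}(j),a_{u,j}(i))$ uniformly among the two solutions of

$$a_{u,i}(j)+a_{u,j}(i)=\sigma_{u,i}\,\sigma_{u,j}\pmod2. \tag{5}$$

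This is the Popescu–Rohrlich correlation. Each member of the pair is fair whatever the bits $\sigma$. Consequently, given the labels on any set of covariate values, the bits $\sigma_{\mathbf x}$ outside that set remain independent and fair.

An assignment defines a law $P$ under which $\mathbf X$ and $T$ are independent and uniform. For $T\notin\mathcal J$, the outcome has density $p_0$. For $T\in\mathcal J$, it is uniform on the interval of $E$ labeled $(\sigma_{\mathbf X},a_{\mathbf X})$ with probability $1-\omega$, and uniform on $[0,1]$ otherwise. By convexity of the divergence,
$$\mathrm{KL}(p_0)\le h(b+1)\log2\le B .$$

Let $\mathcal P$ consist of the assignments for which the average of the bits $\sigma_{\mathbf x}$ is at most $1/2$. By symmetry, a random assignment belongs to $\mathcal P$ with probability at least $1/2$.

#### A.6.2 The Test

Consider two observations with doses in $\mathcal J$, covariates $(u,i)$ and $(u,j)$, and outcome labels $(\sigma,a)$ and $(\sigma',a')$. They *conflict* if $i=j$ and $\sigma\ne\sigma'$, or if $i\ne j$ and $a(j)+a'(i)\ne\sigma\sigma'\pmod2$.

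Let $G(y)=y+\Gamma|y-\sigma(y)|$. The test rejects when no pair conflicts and
$$\bar G=\frac1{nh}\sum_{l=1}^n\mathbf 1\{T_l\in\mathcal J\}\,G(Y_l)\le\frac12+\frac\Delta8 .$$
Under any law with $f=1$, the variance of $\bar G$ is at most $(1+\Gamma)^2/(nh)$.

*Power.* For $P\in\mathcal P$,
$$\mathbb E\bar G\le1/2+2(1+\Gamma)\omega\le1/2+\Delta/32 .$$
The condition on $\bar G$ therefore fails with probability at most $\delta/2$ when $nh$ is large. By (5), a conflict requires an outcome drawn from the component $\mathrm{Unif}[0,1]$. The expected number of conflicts is thus at most $\omega(nh)^2/L\le2\omega A^2\le\delta/2$.

*Level.* Consider any causal model with $f=1$ and $\theta\in\mathcal F_0$. Given $\mathbf X=\mathbf x$ and $T\in\mathcal J$, let $\sigma^*(\mathbf x)$ be the more likely value of $\sigma(Y)$. Let $\pi_{\mathbf x}\le1/2$ be the probability of the other value.

We have $\ell^+(q,y)\le y+\Gamma|y-q|$. Apply Proposition 2.4 with $q=\sigma^*(\mathbf x)$ and average over $\mathcal J$ to obtain
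$$\frac12+\frac{3\Delta}8\le r-\frac h2\le\frac1h\int_{\mathcal J}\theta\le\mathbb E\bar G+\Gamma\,\mathbb E\pi_{\mathbf X}.$$
If $\mathbb E\bar G\ge1/2+\Delta/4$, Chebyshev's inequality bounds the rejection probability by $\delta$ for large $nh$. It remains to treat the case $\mathbb E\pi_{\mathbf X}\ge\pi_0$.

The law of $Y$ given $(\mathbf x,T\in\mathcal J)$ is a mixture with a component of weight $2\pi_{\mathbf x}$ under which $\sigma(Y)$ is fair. Call an observation *marked* if its dose is in $\mathcal J$ and its outcome comes from this component.

Given their covariates, two marked observations in one stratum conflict with probability at least $1/4$. For $i=j$, the probability is $1/2$. For $i\ne j$, we use the argument of Clauser et al. (1969). Draw independent bits $\chi_0,\chi_1$ from the laws of $a(j)$ given $\sigma=0,1$. Independently, draw $\chi'_0,\chi'_1$ from the laws of $a'(i)$ given $\sigma'=0,1$. The four equations
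$$\chi_\sigma+\chi'_{\sigma'}=\sigma\sigma'\pmod2$$
sum to $0=1$, so at least one fails. Since $(\sigma,\sigma')$ is uniform, the claim follows.

Split the marked observations, which are i.i.d., into blocks of size $k_0=\lceil2\sqrt L\rceil+1\le4\sqrt L$. By Maclaurin's inequality, the probability that all strata in a block are distinct is largest when the strata are uniformly distributed. It is therefore at most $e^{-k_0(k_0-1)/(2L)}\le1/2$. Each block thus contains a conflict with probability at least $1/8$, independently of the others.

The number of marked observations is binomial with mean at least $2nh\pi_0$. For large $nh$, it is at least $nh\pi_0$ with probability at least $1-\delta/2$. There are then at least $\lfloor A\pi_0/4\rfloor$ blocks. By the choice of $A$, the overall probability of no conflict is at most $\delta$. This proves part 1.

#### A.6.3 Failure of Doubly Valid Analyses

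Let $(K,q,\Theta)$ be learned from $N\le cn^2B$ observations. We show that, with high probability,

$$\mathbb Es-r\int K=\int K(t)\bigl(\mathbb E\Theta^\star(t,\mathbf X)-r\bigr)dt\ge0, \tag{6}$$

where the expectations are over a new observation.

For every $q\in[0,1]$,

$$\frac{\ell^+(q,0)+\ell^+(q,1)}2=\frac{\Gamma-q(\Gamma+\Gamma^{-1}-2)}2\ge\frac12+\Delta . \tag{7}$$

Moreover, $\ell^+$ takes values in $[0,\Gamma]$ and is $\Gamma$-Lipschitz in $y$. Replacing $Y$ by a fair bit outside $\mathcal J$, or by $\sigma_{\mathbf x}$ inside $\mathcal J$, thus changes its conditional mean by at most $2\Gamma\omega\le\Delta/4$.

For $P\in\mathcal P$, the integrand of (6) is nonnegative in two regions.

- Where $K<0$, we have $\mathbb E\Theta^\star(t,\mathbf X)\le\mathbb E[Y|T=t]\le1/2+2\omega\le r$.
- Where $K>0$ and $t\notin\mathcal J$, inequality (7) gives $\Theta^\star\ge1/2+3\Delta/4\ge r$.

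If $\int_{\mathcal J}K_+=0$, this proves (6). Otherwise, define
$$M_{\mathbf x}=\frac{\int_{\mathcal J}K_+(t)\,\ell^+(q(t,\mathbf x),\sigma_{\mathbf x})\,dt}{\int_{\mathcal J}K_+(t)\,dt}\in[0,\Gamma].$$
For $P\in\mathcal P$, inequality (6) then follows from

$$\frac1{Lb}\sum_{\mathbf x}M_{\mathbf x}\ge\frac12+\frac{3\Delta}4 . \tag{8}$$

Now draw the assignment at random, without conditioning on $\mathcal P$. Let $\mathcal S$ be the set of covariate values seen in training with a dose in $\mathcal J$. Since $\mathbb E|\mathcal S|\le Nh$, Markov's inequality and (4) give
$$\mathbb P\bigl(|\mathcal S|>\Delta Lb/8\bigr)\le64A^2c/\Delta\le\delta/4$$
for small enough $c$.

Given the training covariates and doses, the training outcomes depend only on the labels of $\mathcal S$. Conditionally on the training sample and any randomization of the analysis, the bits $\sigma_{\mathbf x}$ with $\mathbf x\notin\mathcal S$ are therefore independent and fair. The corresponding $M_{\mathbf x}$ are independent, with means at least $1/2+\Delta$ by (7).

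When $|\mathcal S|\le\Delta Lb/8$, the quantity $(Lb)^{-1}\sum_{\mathbf x\notin\mathcal S}M_{\mathbf x}$ has conditional mean at least $1/2+7\Delta/8$ and variance at most $\Gamma^2/(4Lb)$. For large $L$, inequality (8) then fails with conditional probability at most $\delta/4$.

Altogether, (8) fails with probability at most $\delta/2$. Since $\mathcal P$ has probability at least $1/2$, there is a $P\in\mathcal P$ under which (6) fails with probability at most $\delta$. Whenever (6) holds, Lemma A.1 shows that the constant curve $r\in\mathcal F_0$ belongs to $\mathcal C$ with conditional probability at least $1-\beta$. The rejection probability at $P$ is at most $\delta+\beta\le2\delta$. ∎
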